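\documentclass[british]{article}
\usepackage[T1]{fontenc}
\usepackage{babel,parskip,mathtools,amsmath,amsthm,amssymb,geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\dd}{\textup{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Monotonicity of the Binder Cumulant and of the Normalised Optimal Weight in Curie-Weiss Models for Populations of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Ballesteros, Naumkin, and Toth estimate the coupling parameter and the optimal voting weight of a Curie-Weiss group by treating its voting margin $S$ as Gaussian at high temperature and as two-valued at low temperature. We ask whether, in a population of fixed size, the margin passes from the first shape to the second monotonically. We prove that it does: the Binder cumulant and the ratio $\IE|S|/\sqrt{\IE S^{2}}$ are strictly increasing in the coupling parameter for every population of at least two voters. The statement about the Binder cumulant holds for each coupling of any regular hierarchy of Curie-Weiss groups. In particular, the Binder cumulant of Dyson's hierarchical model is monotone in the temperature in every finite volume. For arbitrary nested groups we obtain a sixth moment inequality which is not implied by the Lee-Yang property. As applications, we determine the sign and the monotonicity of the bias of the high temperature estimator and of the weight estimator, and we give a sharp bound on the democracy deficit for groups of odd size.
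\end{abstract}
\textbf{MSC 2020}: 82B20, 60E15, 62F10, 91B12

\textbf{Keywords}: Curie-Weiss model, Hierarchical model, Binder cumulant, Correlation inequalities, Large population approximation, Two-tier voting systems, Optimal weights

\section{Introduction}

The magnetisation $S$ of a large ferromagnet is approximately Gaussian at high temperature. At low temperature it concentrates near two opposite values. Binder \cite{Binder} proposed to follow this change of shape by means of the scale-free quantity $1-\IE S^{4}/(3(\IE S^{2})^{2})$, and the Binder cumulant has become a standard tool for locating critical points. The simplest model which shows the transition is the Curie-Weiss model, in which all pairs of spins interact equally. Repeating the Curie-Weiss interaction on a sequence of scales gives Dyson's hierarchical model \cite{Dyson}, whose critical behaviour need not be of mean-field type \cite{BS}.

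The same models describe voting. The spins are votes, the coupling parameter $\beta$ measures the cohesion of a group, and $S$ is its voting margin. If independent groups send one representative each to a council, the weights which minimise the democracy deficit are the moments $\IE|S|$ of the groups. See \cite{FM,Ki,KL} for this criterion and for the behaviour of the weights in large populations.

The estimation of $\beta$ by maximum likelihood was studied in \cite{BMST}, and for interacting groups in \cite{BFGT}. Our starting point is the article \cite{BNT} by Ballesteros, Naumkin, and Toth, who replace the exact moments by their asymptotic expressions for a large group size $N$. The accuracy of two of their estimators is governed by the ratios
\[
\kappa=\frac{\IE S^{4}}{(\IE S^{2})^{2}}\qquad\text{and}\qquad\varrho=\frac{\IE|S|}{\sqrt{\IE S^{2}}}.
\]
Their high temperature estimator of $\beta$ converges to a value whose derivative in $\beta$ is $(\kappa-1)/2$. Their estimator of the weight substitutes either $\sqrt{2/\pi}$ or $1$ for $\varrho$. As $N\to\infty$, the pair $(\kappa,\varrho)$ tends to $(3,\sqrt{2/\pi})$ for $\beta<1$ and to $(1,1)$ for $\beta>1$. This suggests a question: \emph{for a fixed population, are $\kappa$ and $\varrho$ monotone in $\beta$?} The limits are step functions, so they do not decide it.

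Several related results are known. The inequalities of Lebowitz \cite{Leb} and Newman \cite{New} bound the even moments and the moment generating function of $S$ by their Gaussian counterparts. Havrilla, Nayar, and Tkocz \cite{HNT} used the Lee-Yang property to compare any two even moments, and stability versions were obtained in \cite{CS}. These results concern a single value of the couplings. The closest result on varying couplings is due to Camia, Jiang, and Newman \cite{CJN}, who proved that the even Ursell functions of a ferromagnet increase in absolute value with each coupling. Hence the numerator and the denominator of $3-\kappa=(3(\IE S^{2})^{2}-\IE S^{4})/(\IE S^{2})^{2}$ both increase. The quotient need not do so (see Remark \ref{rem:sharp}), and we are not aware of a proof that it does even in the Curie-Weiss model.

Our main results are Theorems \ref{thm:regular}, \ref{thm:nested}, and \ref{thm:weight}. The first shows that $\kappa$, and also the moment generating function of the standardised margin, decrease in every coupling of a regular hierarchy. This covers the Curie-Weiss model and Dyson's model. The second treats nested groups of arbitrary sizes. The third establishes the monotonicity of $\varrho$ in the Curie-Weiss model. We make no claim about nearest neighbour models.

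All three proofs rest on one property: in an external field $h$, the second moment of $S$ is a concave function of the mean of $hS$. We show that this property survives when independent groups are joined and when a Curie-Weiss interaction is switched on. The tools are classical. We use the Hubbard-Stratonovich transformation, as does \cite{BNT}, and the cut criterion of Karlin and Novikoff \cite{KN} (see \cite{ENT} for recent applications to moments). Propagating a concavity property along the heat flow is in the spirit of the work of Ellis and Newman \cite{EN} on the GHS inequality, and of the steepness comparison of Kolmogorov, Petrovskii, and Piskunov \cite{KPP}.

Section \ref{sec:model} defines the models. The results are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}. Section \ref{sec:weights} draws the consequences for two-tier voting, and the Appendix contains the auxiliary statements.

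\section{\label{sec:model}The Curie-Weiss Model and Its Nested Versions}

We write $\IN_{N}\coloneqq\{1,\ldots,N\}$ for the population and $X_{i}\in\{-1,1\}$ for the vote of $i\in\IN_{N}$. The margin of a set $G\subset\IN_{N}$ is $S_{G}\coloneqq\sum_{i\in G}X_{i}$, and $S\coloneqq S_{\IN_{N}}$.

\begin{defn}
\label{def:nested}Let $\mathcal{G}$ be a family of non-empty subsets of $\IN_{N}$, called groups. Assume that $\IN_{N}\in\mathcal{G}$, and that any two groups are disjoint or one of them contains the other. Given couplings $t_{G}\geq0$, the \emph{nested Curie-Weiss model} is defined by
\[
\IP\left(X_{1}=x_{1},\ldots,X_{N}=x_{N}\right)\propto\exp\Bigg(\frac{1}{2}\sum_{G\in\mathcal{G}}t_{G}\Big(\sum_{i\in G}x_{i}\Big)^{2}\Bigg).
\]
We call $t_{\IN_{N}}$ the \emph{top coupling}.
\end{defn}

The \emph{Curie-Weiss model} (CWM) is the case $\mathcal{G}=\{\IN_{N}\}$ with top coupling $\beta/N$. We denote its expectation by $\IE_{\beta,N}$. The multi-group model of \cite{BNT} consists of $M$ disjoint groups of sizes $N_{\lambda}$ with couplings $\beta_{\lambda}/N_{\lambda}$, and its top coupling is $0$.

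\begin{defn}
\label{def:regular}Let $n_{1},\ldots,n_{K}\geq2$ be integers and $N=n_{1}\cdots n_{K}$. The groups of tier $k\in\IN_{K}$ are obtained by dividing $\IN_{N}$ into consecutive blocks of length $n_{1}\cdots n_{k}$. If all groups of tier $k$ have the same coupling $t_{k}\geq0$, we call the model a \emph{regular hierarchy}.
\end{defn}

For $K=1$ this is the CWM. For $n_{k}=2$ and $t_{k}=\beta2^{-\alpha k}$ it is Dyson's model, which has a phase transition in the limit $K\to\infty$ if $1<\alpha<2$.

\begin{notation}
We write $\kappa\coloneqq\IE S^{4}/(\IE S^{2})^{2}$ for the kurtosis, so the Binder cumulant is $1-\kappa/3$. In the CWM, the \emph{normalised optimal weight} is
\[
\varrho_{N}(\beta)\coloneqq\frac{\IE_{\beta,N}|S|}{\sqrt{\IE_{\beta,N}S^{2}}}.
\]
\end{notation}

If $t$ is the top coupling, then $\frac{\dd}{\dd t}\IE f=\frac{1}{2}\Cov(f,S^{2})$ for every function $f$ of the votes. In particular,
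\begin{equation}
\frac{\dd}{\dd t}\frac{1}{\IE S^{2}}=-\frac{\kappa-1}{2},\qquad\frac{\dd\kappa}{\dd t}=\frac{\kappa}{2}\left(\frac{\IE S^{6}}{\IE S^{4}}-2\frac{\IE S^{4}}{\IE S^{2}}+\IE S^{2}\right).\label{eq:derivatives}
\end{equation}

\section{\label{sec:results}The Shape of the Voting Margin in a Finite Population}

\subsection{The Large Population Estimators}

Let $T$ be the mean of $S^{2}$ over $n$ independent observations of a CWM. If $N\leq T<N^{2}$, the maximum likelihood estimator $\hat{\beta}_{ML}\geq0$ is the unique solution of $\IE_{\beta,N}S^{2}=T$. For samples which indicate the high temperature regime, \cite{BNT} uses $1-N/T$ instead. As $n\to\infty$, this statistic converges in probability to
\[
\tilde{\beta}_{N}(\beta)\coloneqq1-\frac{N}{\IE_{\beta,N}S^{2}},
\]
which we regard as a function of $\beta\in[0,\infty)$. The estimator of the optimal weight in Section 5 of \cite{BNT} simplifies to
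\begin{equation}
\hat{w}_{\textup{high}}=\sqrt{2T/\pi}\qquad\text{or}\qquad\hat{w}_{\textup{low}}=\sqrt{T},\label{eq:w_hat}
\end{equation}
according to the regime indicated by the sample.

\subsection{Main Results of the Article}

\begin{thm}
\label{thm:regular}In a regular hierarchy, the following quantities are strictly decreasing in each of the couplings $t_{1},\ldots,t_{K}\in[0,\infty)$:
\begin{enumerate}
\item the kurtosis $\kappa$;
\item $\IE\exp\big(hS/\sqrt{\IE S^{2}}\big)$, for every real $h\neq0$.
\end{enumerate}
In particular, the Binder cumulant is strictly increasing in $\beta\geq0$ in the CWM for every $N\geq2$, and in Dyson's model for every $K\geq1$.
\end{thm}

For the top coupling, no regularity is needed.

\begin{thm}
\label{thm:nested}In any nested Curie-Weiss model with $N\geq2$, the following statements hold:
\begin{enumerate}
\item The quantities in Theorem \ref{thm:regular} are strictly decreasing in the top coupling.
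\item $1/\IE S^{2}$ is a strictly convex function of the top coupling.
\item We have
\begin{equation}
\frac{\IE S^{6}}{\IE S^{4}}+\IE S^{2}\leq2\,\frac{\IE S^{4}}{\IE S^{2}}.\label{eq:six}
\end{equation}
\end{enumerate}
\end{thm}

Both limiting shapes, the Gaussian and the symmetric two-point distribution, give equality in (\ref{eq:six}). The next theorem concerns the first absolute moment.

\begin{thm}
\label{thm:weight}For every $N\geq2$, the function $\varrho_{N}$ is strictly increasing on $[0,\infty)$.
\end{thm}

For the estimation of $\beta$, we obtain the following.

\begin{prop}
\label{prop:bias}Let $N\geq2$.
\begin{enumerate}
\item The bias $\beta-\tilde{\beta}_{N}(\beta)$ is strictly increasing and strictly convex on $[0,\infty)$, and it exceeds $\beta/N$ for $\beta>0$.
\item Let $N<T<N^{2}$. Newton's method for the equation $\tilde{\beta}_{N}(\beta)=1-N/T$, started at $0$, produces an increasing sequence with limit $\hat{\beta}_{ML}$. Its first step is the high temperature estimator multiplied by $N/(N-1)$.
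\end{enumerate}
\end{prop}

\begin{rem}
\label{rem:sharp}The hypotheses of the theorems cannot simply be dropped.
\begin{enumerate}
\item Take two non-interacting groups with $N_{1}=3$ and $N_{2}=2$, and let $\beta_{1}\to\infty$. Then $\kappa$ is $197/121$ at $\beta_{2}=0$ and tends to the larger value $313/169$ as $\beta_{2}\to\infty$. So $\kappa$ is not decreasing along $(\beta_{1},\beta_{2})=(\beta,\delta\beta)$ if $\delta>0$ is small.
\item In the regular hierarchy with $n_{1}=n_{2}=2$ and $t_{2}=0$, the ratio $\IE|S|/\sqrt{\IE S^{2}}$ is $3/4$ at $t_{1}=0$ and tends to $1/\sqrt{2}$ as $t_{1}\to\infty$. So Theorem \ref{thm:weight} does not extend to the lower tiers.
\item In the CWM with $N=3$, set $p\coloneqq\IP\{|S|=3\}$. Then $\varrho_{3}^{2}=(1+2p)^{2}/(1+8p)$ has its minimum at $p=1/4$, which corresponds to $\beta=0$. So the interval in Theorem \ref{thm:weight} cannot be enlarged.
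\end{enumerate}
\end{rem}

\begin{rem}
\label{rem:LY}We do not know whether (\ref{eq:six}) holds for all Ising ferromagnets in zero field. It does hold whenever $\kappa\geq5/3$. Indeed, by the Lee-Yang theorem (see \cite{New}),
\[
\IE\exp\big(hS/\sqrt{\IE S^{2}}\big)=\prod_{j}\left(1+y_{j}h^{2}/2\right),\qquad y_{j}>0,\quad\sum_{j}y_{j}=1.
\]
With $p_{k}\coloneqq\sum_{j}y_{j}^{k}$, we have $\kappa=3-3p_{2}$, and (\ref{eq:six}) reads $5p_{3}\leq2p_{2}+3p_{2}^{2}$. For $p_{2}\leq4/9$ this follows from $p_{3}\leq p_{2}^{3/2}$.

The Lee-Yang property alone does not imply (\ref{eq:six}). The density proportional to $(5s^{2}-1)^{2}e^{-s^{2}/2}$ has moment generating function $e^{h^{2}/2}(25h^{4}+140h^{2}+66)/66$, all of whose zeros are imaginary. Its moments of orders $2,4,6$ are $346/66$, $2478/66$, and $22590/66$, and they violate (\ref{eq:six}).
\end{rem}

\section{\label{sec:proofs}Proofs of the Main Results}

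\subsection{A Concavity Property of the Generating Function}

\begin{defn}
\label{def:gen}A \emph{generating function} is a function $L(h)=\sum_{s}p(s)e^{hs}$, where $p:\IR\to[0,\infty)$ is even, has finite support, and is positive at some $s\neq0$. We associate with $L$ the functions
\[
g\coloneqq\frac{L'}{L},\qquad\xi(h)\coloneqq hg(h),\qquad\psi\coloneqq\frac{L''}{L}=g'+g^{2}.
\]
For a nested Curie-Weiss model, we take $p(s)$ proportional to $\IP\{S=s\}$.
\end{defn}

The function $g$ is odd and $g'>0$, so $\xi$ is an increasing bijection of $[0,\infty)$. The derivative of $\xi$ with respect to $h^{2}$ is $(g/h+g')/2$, which is positive also at $h=0$. Hence every even real-analytic function of $h$ is a smooth function of $\xi\in[0,\infty)$. The function $\psi$ is bounded.

\begin{defn}
\label{def:admissible}Let $\cC(L)$ be the set of bounded, even, real-analytic functions $v$ on $\IR$ which are non-decreasing and concave as functions of $\xi$. We call $v\in\cC(L)$ \emph{strict} if $\dd^{2}v/\dd\xi^{2}<0$ at $\xi=0$. We call $L$ \emph{admissible} if $\psi\in\cC(L)$.
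\end{defn}

The first lemma explains the purpose of this definition.

\begin{lem}
\label{lem:parameter}Let the weights $p(s)$ depend differentiably on a parameter $\theta$, with a fixed support, and let $S$ have distribution proportional to $p$. Suppose that, for some value of $\theta$, the function $v\coloneqq\partial_{\theta}\ln L$ is a strict element of $\cC(L)$. Then the quantities in Theorem \ref{thm:regular} have strictly negative derivatives at this value.
\end{lem}

\begin{proof}
Let $u_{2},u_{4}$ be the cumulants of $S$, so that $\kappa=3+u_{4}/u_{2}^{2}$, and write a dot for $\partial_{\theta}$. We have
\[
\xi=u_{2}h^{2}+\frac{u_{4}}{6}h^{4}+O(h^{6}),\qquad v-v(0)=\frac{\dot{u}_{2}}{2}h^{2}+\frac{\dot{u}_{4}}{24}h^{4}+O(h^{6}).
\]
Eliminating $h^{2}$ gives
\[
v-v(0)=\frac{\dot{u}_{2}}{2u_{2}}\,\xi+\frac{\dot{\kappa}}{24}\,\xi^{2}+O(\xi^{3}).
\]
So $\dot{\kappa}<0$, and by concavity $v$ lies strictly below its tangent at $\xi=0$ for all $\xi>0$. With $y\coloneqq h/\sqrt{u_{2}}\neq0$, it follows that
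\[
\partial_{\theta}\ln\frac{L(h/\sqrt{u_{2}})}{L(0)}=v(y)-v(0)-\frac{\dot{u}_{2}}{2u_{2}}\,\xi(y)<0.\qedhere
\]
\end{proof}

Let $P_{t}f(h)\coloneqq\IE f(h+Y)$ with $Y\sim\mathcal{N}(0,t)$. Then $P_{t}L(h)=\sum_{s}p(s)e^{ts^{2}/2}e^{hs}$, so applying $P_{t}$ increases the top coupling by $t$.

\begin{lem}
\label{lem:heat}Let $L$ be admissible, $t>0$, and $v\in\cC(L)$. Then $v_{t}\coloneqq P_{t}(vL)/P_{t}L$ belongs to $\cC(P_{t}L)$, and it is strict unless $v$ is constant. In particular, $P_{t}L$ is admissible.
\end{lem}

\begin{proof}
Set $\bar{L}\coloneqq P_{t}L$, and let $\bar{\xi},\bar{\psi}$ be the functions associated with $\bar{L}$. As $P_{t}$ commutes with differentiation, $\bar{\psi}=P_{t}(\psi L)/\bar{L}$. So the last statement is the case $v=\psi$. Gaussian integration by parts gives $P_{t}(\xi L)(h)=h\bar{L}'(h)+t\bar{L}''(h)$, that is,
\begin{equation}
\bar{\xi}=P_{t}\big((\xi-t\psi)L\big)/\bar{L}.\label{eq:xi_bar}
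\end{equation}
For an even function $u$ of at most linear growth, we have $P_{t}(uL)/\bar{L}=F_{u}/F_{1}$, where
\[
F_{u}(h)\coloneqq\int_{0}^{\infty}u(y)\,\mu_{h}(\dd y),\qquad\mu_{h}(\dd y)\coloneqq\cosh(hy/t)\,e^{-y^{2}/(2t)}L(y)\,\dd y.
\]
Thus $v_{t}$ is bounded, even, and real-analytic. For $h\geq0$, $tv_{t}'(h)$ is the covariance of the non-decreasing functions $v(y)$ and $y\tanh(hy/t)$ under the normalised measure $\mu_{h}$. Hence $v_{t}$ is non-decreasing in $\bar{\xi}$.

Assume $v$ is not constant, and fix $h_{0}\geq0$. Let $a+b\bar{\xi}$ be the tangent to $v_{t}$, as a function of $\bar{\xi}$, at the point corresponding to $h_{0}$. We have just seen that $b\geq0$. By (\ref{eq:xi_bar}),
\[
v_{t}-a-b\bar{\xi}=\frac{F_{u}}{F_{1}},\qquad\text{where }u\coloneqq v+bt\psi-b\xi-a.
\]
The function $u$ is concave in $\xi$, so $\{y>0\,|\,u(y)>0\}$ is an interval. It does not vanish identically: since $v$ and $\psi$ are bounded and $\xi$ is not, this would force $b=0$ and $v=a$. By the choice of $a$ and $b$, both $F_{u}$ and its derivative with respect to $h^{2}$ vanish at $h_{0}$.

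If $h_{0}>0$, this means that $u$ is orthogonal under $\mu_{h_{0}}$ to $1$ and to $\zeta(y)\coloneqq y\tanh(h_{0}y/t)$. By Lemma \ref{lem:concave}, $y^{2}$ is a strictly convex function of $\zeta(y)$. So Lemma \ref{lem:cut} yields
\[
t^{2}F_{u}''(h_{0})=\int_{0}^{\infty}y^{2}u(y)\,\mu_{h_{0}}(\dd y)<0.
\]
If $h_{0}=0$, then $u$ is orthogonal under $\mu_{0}$ to $1$ and $y^{2}$. Lemma \ref{lem:cut} yields $\int y^{4}u\,\dd\mu_{0}<0$, so the coefficient of $h^{4}$ in $F_{u}$ is negative. In both cases, $\dd^{2}v_{t}/\dd\bar{\xi}^{2}<0$ at $h_{0}$.
\end{proof}

Next we join two independent populations.

\begin{lem}
\label{lem:product}Let $L_{1},L_{2}$ be admissible, and assume that $g_{i}=L_{i}'/L_{i}$ is concave on $[0,\infty)$ for $i=1,2$. Then $L_{1}L_{2}$ is admissible.
\end{lem}

\begin{proof}
Fix $h>0$. For $i=1,2$, set
\begin{gather*}
a_{i}\coloneqq hg_{i},\qquad b_{i}\coloneqq h^{2}g_{i}',\qquad c_{i}\coloneqq-h^{3}g_{i}'',\qquad d_{i}\coloneqq a_{i}-b_{i},\\
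s_{i}\coloneqq a_{i}+b_{i},\qquad e_{i}\coloneqq h^{3}\psi_{i}'=2a_{i}b_{i}-c_{i},\qquad r_{i}\coloneqq\frac{d_{i}+c_{i}}{s_{i}}.
\end{gather*}
All these numbers are non-negative by the hypotheses and $g_{i}(0)=0$. Since $h\xi_{i}'=s_{i}$ and $h^{2}\xi_{i}''=2b_{i}-c_{i}=s_{i}(1-r_{i})$, the concavity condition $\psi_{i}''\xi_{i}'\leq\psi_{i}'\xi_{i}''$ is equivalent to
\begin{equation}
e_{i}-h^{4}\psi_{i}''\geq e_{i}r_{i}.\label{eq:concavity}
\end{equation}
Letters without an index will refer to $L_{1}L_{2}$. The quantities $a,b,c,d,s$ are additive, and $\psi=\psi_{1}+\psi_{2}+2g_{1}g_{2}$. Therefore $e=e_{1}+e_{2}+2(a_{1}b_{2}+a_{2}b_{1})\geq0$, and (\ref{eq:concavity}) gives
\[
e-h^{4}\psi''\geq\left(e_{1}r_{1}+2d_{1}b_{2}+2c_{1}a_{2}\right)+\left(e_{2}r_{2}+2d_{2}b_{1}+2c_{2}a_{1}\right).
\]
To prove (\ref{eq:concavity}) for the product, it thus suffices to show $\Xi_{1}+\Xi_{2}\geq0$, where
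\begin{align*}
\Xi_{1} & \coloneqq s\left(e_{1}r_{1}+2d_{1}b_{2}+2c_{1}a_{2}\right)-e\left(d_{1}+c_{1}\right)\\
 & =s_{2}e_{1}r_{1}+d_{1}\left(2b_{2}^{2}+c_{2}-2b_{1}d_{2}\right)+c_{1}\left(2a_{2}^{2}+c_{2}+2a_{1}d_{2}\right),
\end{align*}
and $\Xi_{2}$ is obtained by exchanging the indices. We discard the last summand of each $\Xi_{i}$ and use $s_{i}\geq d_{i}$. This leaves
\[
\Xi_{1}+\Xi_{2}\geq d_{2}R_{1}+d_{1}R_{2},\qquad R_{i}\coloneqq e_{i}r_{i}+c_{i}+2b_{i}^{2}-2b_{i}d_{i}.
\]
Both $r_{i}$ and $1$ are at least $d_{i}/s_{i}$, and $e_{i}+c_{i}=2a_{i}b_{i}$. Hence
\[
R_{i}\geq\frac{2a_{i}b_{i}d_{i}}{s_{i}}+2b_{i}^{2}-2b_{i}d_{i}=2b_{i}^{2}\left(1-\frac{d_{i}}{s_{i}}\right)\geq0.\qedhere
\]
\end{proof}

\begin{prop}
\label{prop:admissible}The generating function of every nested Curie-Weiss model is admissible.
\end{prop}

\begin{proof}
We use induction on $N$. For $N=1$ we have $\psi=1$. Let $N\geq2$, and let $t$ be the top coupling. The maximal groups other than $\IN_{N}$, together with the single voters who belong to none of them, form a partition of $\IN_{N}$. Each part carries a smaller nested model. If $L_{1},\ldots,L_{m}$ are their generating functions, then $L$ is a constant multiple of $P_{t}(L_{1}\cdots L_{m})$.

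Each $L_{i}$ is admissible by the induction hypothesis. A nested model is an Ising ferromagnet, so $L_{i}'/L_{i}$ is concave on $[0,\infty)$ by statement 1 of Theorem \ref{thm:corr}. This concavity passes to products. Hence $L_{1}\cdots L_{m}$ is admissible by Lemma \ref{lem:product}, and $L$ is admissible by Lemma \ref{lem:heat}.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:regular} and \ref{thm:nested} and Proposition \ref{prop:bias}}

\begin{proof}[Proof of Theorem \ref{thm:nested}]
Let $L$ be the generating function with the top coupling set to $0$. It is admissible by Proposition \ref{prop:admissible}. The associated function $\psi$ is not constant, because $\psi(0)<N^{2}=\lim_{h\to\infty}\psi(h)$ for $N\geq2$. By Lemma \ref{lem:heat},
\begin{equation}
\partial_{t}\ln P_{t}L=\frac{P_{t}(\psi L)}{2P_{t}L}\quad\text{is a strict element of }\cC(P_{t}L)\text{ for all }t>0.\label{eq:top}
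\end{equation}
Statement 1 follows from Lemma \ref{lem:parameter}. Statements 2 and 3 then follow from (\ref{eq:derivatives}), by continuity in the case $t=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regular}]
Set $L_{0}\coloneqq\cosh$ and $L_{k}\coloneqq P_{t_{k}}(L_{k-1}^{n_{k}})$ for $k\in\IN_{K}$. Then $L_{K}$ is the generating function of the hierarchy, and each $L_{k-1}^{n_{k}}$ is admissible by Proposition \ref{prop:admissible}. Fix $j\in\IN_{K}$ and assume $t_{j}>0$. We show by induction on $k\geq j$ that $v^{(k)}\coloneqq\partial_{t_{j}}\ln L_{k}$ is a strict element of $\cC(L_{k})$.

For $k=j$, this is (\ref{eq:top}). For $k>j$, differentiating the recursion gives
\[
v^{(k)}=\frac{P_{t_{k}}\big(n_{k}v^{(k-1)}L_{k-1}^{n_{k}}\big)}{P_{t_{k}}\big(L_{k-1}^{n_{k}}\big)}.
\]
Raising a generating function to the power $n_{k}$ multiplies $\xi$ by $n_{k}$. So $n_{k}v^{(k-1)}$ is a strict element of $\cC(L_{k-1}^{n_{k}})$. This completes the induction step if $t_{k}=0$, and Lemma \ref{lem:heat} completes it if $t_{k}>0$.

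By Lemma \ref{lem:parameter}, both quantities have strictly negative derivatives in $t_{j}$ on $(0,\infty)$. They are continuous at $t_{j}=0$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bias}]
By (\ref{eq:derivatives}) with $t=\beta/N$, we have $\tilde{\beta}_{N}'=(\kappa-1)/2>0$. By Theorem \ref{thm:regular}, this derivative decreases strictly from its value $1-1/N$ at $\beta=0$. As $\tilde{\beta}_{N}(0)=0$, statement 1 and the formula for the first Newton step follow.

The equation in statement 2 has the unique solution $\hat{\beta}_{ML}>0$. The function $\tilde{\beta}_{N}$ lies below its tangents, so a Newton step from any $\beta\in[0,\hat{\beta}_{ML})$ ends in $(\beta,\hat{\beta}_{ML})$. The iterates therefore increase to a fixed point of the iteration, which must be $\hat{\beta}_{ML}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:weight}}

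We now consider the CWM with $N\geq2$. We write $t=\beta/N$ and $V(t)\coloneqq\IE_{\beta,N}S^{2}$, and note that $V'>0$.

\begin{lem}
\label{lem:tangent}For all $t\geq0$, we have $(N-1)\left(t+V(t)/V'(t)\right)\geq1+t$.
\end{lem}

\begin{proof}
The CWM is the Ising ferromagnet with all pair couplings equal to $t$. Set $C\coloneqq\IE X_{1}X_{2}\geq0$ and $D\coloneqq1+(N-2)C$. In the sum $C'=\sum_{i<j}\Cov(X_{1}X_{2},X_{i}X_{j})$, the pair $\{1,2\}$ contributes at most $1$. Each of the $2(N-2)$ pairs which share one element with it contributes $C-C^{2}$. Each of the remaining $\binom{N-2}{2}$ pairs contributes at most $2C^{2}$ by statement 2 of Theorem \ref{thm:corr}. Hence $C'\leq D^{2}$. Statement 3 of the same theorem gives $C\leq tD$. Since $V=N+N(N-1)C$,
\[
(N-1)\frac{V}{V'}=\frac{1+(N-1)C}{C'}\geq\frac{1}{D}=1-(N-2)\frac{C}{D}\geq1-(N-2)t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weight}]
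Fix $t>0$ and let $Y\sim\mathcal{N}(0,t)$. We show that the derivative of $\ln\varrho_{N}^{2}$ with respect to $t$ is positive. Set
\[
B\coloneqq\frac{V'(t)}{V(t)^{2}}>0,\qquad A\coloneqq\frac{1}{V(t)}+Bt,\qquad\cT f(h)\coloneqq f(h)-Af''(h)+Bhf'(h).
\]
Thus $\tau\mapsto A-B\tau$ is the tangent to $1/V$ at $t$, and Lemma \ref{lem:tangent} states that
\begin{equation}
(N-1)A\geq(1+t)B.\label{eq:AB}
\end{equation}

\emph{Step 1: two orthogonality relations.} Let $L\coloneqq\cosh^{N}$ and $Z(\tau)\coloneqq P_{\tau}L(0)$, so that $V=2Z'/Z$. Gaussian integration by parts gives
\[
P_{\tau}(\cT L)(0)=Z(\tau)\big(1-(A-B\tau)V(\tau)\big).
\]
The right hand side and its derivative vanish at $\tau=t$. Differentiating the Gaussian density on the left hand side, we obtain
\begin{equation}
\IE\,\cT L(Y)=\IE\,Y^{2}\,\cT L(Y)=0.\label{eq:orth}
\end{equation}

\emph{Step 2: a formula for the derivative.} Let $H(h)\coloneqq\IE_{0,N}\sinh(h|S|)$ and
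\[
W(\tau)\coloneqq\IE_{0,N}|S|e^{\tau S^{2}/2}=P_{\tau}(H')(0).
\]
Then $\varrho_{N}^{2}=W^{2}/(Z^{2}V)$. At $\tau=t$ we have $2W'=\IE H'''(Y)$ and $2tW'=\IE\,YH''(Y)$. Therefore
\begin{align}
\frac{W}{V}\,\frac{\dd}{\dd t}\ln\varrho_{N}^{2} & =2(A-Bt)W'-(1+B)W\nonumber \\
 & =\IE\big[AH'''(Y)-BYH''(Y)-(1+B)H'(Y)\big]\nonumber \\
 & =-\IE\,(\cT H)'(Y)=-\frac{1}{t}\,\IE\,Y\,\cT H(Y).\label{eq:rho_deriv}
\end{align}
Let $\varepsilon\coloneqq1$ if $N$ is odd and $\varepsilon\coloneqq0$ if $N$ is even. By Lemma \ref{lem:majority}, $H=LQ$, where $Q$ is odd and $Q'=\gamma_{N}\cosh^{-N-\varepsilon}$ with $\gamma_{N}>0$. The product rule gives
\[
\cT H(h)=Q(h)\,\cT L(h)+\frac{\gamma_{N}}{\cosh^{\varepsilon}h}\big(Bh-(N-\varepsilon)A\tanh h\big).
\]
We multiply by $h$, and use (\ref{eq:AB}) and the elementary bound $h\coth h\leq1+h^{2}/3$:
\begin{equation}
h\,\cT H(h)\leq hQ(h)\,\cT L(h)+\frac{\gamma_{N}B}{3}\,q(h)\,h^{2}\left(h^{2}-3t\right),\qquad q(h)\coloneqq\frac{\tanh h}{h\cosh^{\varepsilon}h}.\label{eq:two_terms}
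\end{equation}

\emph{Step 3: the signs of the two terms.} Since $L$ is admissible, the function $u\coloneqq-\cT L/L=A\psi-B\xi-1$ is concave in $\xi$. It is unbounded, and so not identically zero. By (\ref{eq:orth}), it is orthogonal to $1$ and $y^{2}$ under the measure $e^{-y^{2}/(2t)}L(y)\,\dd y$ on $(0,\infty)$. By Lemma \ref{lem:concave}, $-yQ(y)$ is a strictly convex function of $y^{2}$. Lemma \ref{lem:cut} now yields
\[
\IE\,YQ(Y)\,\cT L(Y)<0.
\]
The function $q$ is even and decreases in $|h|$, so
\[
\IE\,q(Y)Y^{2}\left(Y^{2}-3t\right)\leq q\big(\sqrt{3t}\big)\,\IE\left(Y^{4}-3tY^{2}\right)=0.
\]
Hence $\IE\,Y\,\cT H(Y)<0$ by (\ref{eq:two_terms}), and (\ref{eq:rho_deriv}) concludes the proof.
\end{proof}

\section{\label{sec:weights}Optimal Weights in a Two-Tier Voting System}

Consider $M$ independent Curie-Weiss groups with sizes $N_{\lambda}$, coupling parameters $\beta_{\lambda}\geq0$, and margins $S_{\lambda}$. We assume that all $N_{\lambda}\geq3$ are odd, so that there are no ties. The representative of group $\lambda$ casts the vote $\chi_{\lambda}\coloneqq\sgn S_{\lambda}$ in a council.

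\begin{defn}
Let $\bar{S}\coloneqq\sum_{\lambda=1}^{M}S_{\lambda}$. The \emph{democracy deficit} of the weights $w_{1},\ldots,w_{M}\in\IR$ is
\[
\IE\Big(\bar{S}-\sum_{\lambda=1}^{M}w_{\lambda}\chi_{\lambda}\Big)^{2}.
\]
\end{defn}

The variables $S_{\lambda}-w_{\lambda}\chi_{\lambda}$ are independent and centred, so the deficit equals $\sum_{\lambda}\IE(|S_{\lambda}|-w_{\lambda})^{2}$. This gives the known optimal weights $w_{\lambda}=\IE|S_{\lambda}|$ (see \cite{Ki,BMST}). The number $\varrho_{N_{\lambda}}(\beta_{\lambda})$ is the correlation between $S_{\lambda}$ and $\chi_{\lambda}$. Theorem \ref{thm:weight} thus says that more cohesion always makes the vote of the representative a more faithful summary of the margin.

\begin{thm}
\label{thm:voting}Let $w_{\lambda}$ be the optimal weights, and let the statistics (\ref{eq:w_hat}) be computed from $n$ observations of group $\lambda$.
\begin{enumerate}
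\item We have $\sqrt{2/\pi}<\varrho_{N_{\lambda}}(0)\leq\varrho_{N_{\lambda}}(\beta_{\lambda})<1$.
\item As $n\to\infty$, $\hat{w}_{\textup{high}}/w_{\lambda}$ converges in probability to a number smaller than $1$, and $\hat{w}_{\textup{low}}/w_{\lambda}$ to a number larger than $1$. Both limits are strictly decreasing in $\beta_{\lambda}$.
\item For every sample with $N_{\lambda}\leq T<N_{\lambda}^{2}$, the maximum likelihood estimate of $w_{\lambda}$ lies strictly between $\hat{w}_{\textup{high}}$ and $\hat{w}_{\textup{low}}$.
\item The minimal democracy deficit is smaller than $(1-2/\pi)\,\IE\bar{S}^{2}$. The constant $1-2/\pi$ is the best one that is valid for all odd group sizes and all couplings.
\end{enumerate}
\end{thm}

\begin{proof}
For odd $N$, we have $\IE_{0,N}|S|=N\binom{N-1}{(N-1)/2}2^{-(N-1)}$, and hence
\[
\frac{\varrho_{N+2}(0)^{2}}{\varrho_{N}(0)^{2}}=\frac{N(N+2)}{(N+1)^{2}}<1.
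\]
By Stirling's formula, $\varrho_{N}(0)\to\sqrt{2/\pi}$. This proves the first inequality in statement 1. The second is Theorem \ref{thm:weight}, and the third holds because $|S_{\lambda}|$ is not constant.

By the law of large numbers, the limits in statement 2 are $\sqrt{2/\pi}/\varrho_{N_{\lambda}}(\beta_{\lambda})$ and $1/\varrho_{N_{\lambda}}(\beta_{\lambda})$. The estimate in statement 3 is $\varrho_{N_{\lambda}}(\hat{\beta}_{ML})\sqrt{T}$. The minimal deficit is
\[
\sum_{\lambda=1}^{M}\left(1-\varrho_{N_{\lambda}}(\beta_{\lambda})^{2}\right)\IE S_{\lambda}^{2}.
\]
So the remaining claims follow from statement 1 and Theorem \ref{thm:weight}. The constant in statement 4 is approached when all $\beta_{\lambda}=0$ and all $N_{\lambda}\to\infty$.
\end{proof}

\begin{rem}
The last theorem in Section 5 of \cite{BNT} gives $\IE|S_{\lambda}|$ as the limit in probability of the weight estimator. Statement 2 shows that this has to be read as an asymptotic equality for $N_{\lambda}\to\infty$. For a fixed odd group size, the limit is too small in the high temperature regime and too large in the low temperature regime. On either side, the relative error grows as $\beta_{\lambda}$ moves towards the critical value.
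\end{rem}

\appendix

\section*{Appendix}

We state the classical correlation inequalities used above and prove three elementary lemmas.

\begin{thm}
\label{thm:corr}Let $J_{ij}=J_{ji}\geq0$, and let $\langle\cdot\rangle_{h}$ be the expectation under the probability measure on $\{-1,1\}^{N}$ proportional to $\exp\big(\sum_{i<j}J_{ij}x_{i}x_{j}+h\sum_{i}x_{i}\big)$.
\begin{enumerate}
\item \textup{(Griffiths, Hurst, and Sherman \cite{GHS})} The function $h\mapsto\langle S\rangle_{h}$ is concave on $[0,\infty)$.
\item \textup{(Lebowitz \cite{Leb})} For all $i,j,k,l$,
\[
\langle X_{i}X_{j}X_{k}X_{l}\rangle_{0}\leq\langle X_{i}X_{j}\rangle_{0}\langle X_{k}X_{l}\rangle_{0}+\langle X_{i}X_{k}\rangle_{0}\langle X_{j}X_{l}\rangle_{0}+\langle X_{i}X_{l}\rangle_{0}\langle X_{j}X_{k}\rangle_{0}.
\]
\item \textup{(Griffiths \cite{Gri})} For $i\neq j$, we have $0\leq\langle X_{i}X_{j}\rangle_{0}\leq\sum_{k\neq i}\tanh(J_{ik})\langle X_{k}X_{j}\rangle_{0}$.
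\end{enumerate}
\end{thm}

The next lemma is a form of the cut criterion of \cite{KN}.

\begin{lem}
\label{lem:cut}Let $\mu$ be a measure on $(0,\infty)$ with a positive density. Let $u$ be continuous and not identically zero, and assume that $\{u>0\}$ is an interval (possibly empty). Let $\zeta$ be continuous and strictly increasing, with $\int u\,\dd\mu=\int u\zeta\,\dd\mu=0$. Then $\int u\,\omega(\zeta)\,\dd\mu<0$ for every strictly convex $\omega$ for which the integral exists.
\end{lem}

\begin{proof}
Since $\int u\,\dd\mu=0$, the function $u$ takes both signs. Write $\{u>0\}=(y_{1},y_{2})$. If $y_{1}=0$, then $y_{2}<\infty$ and $u\cdot(\zeta-\zeta(y_{2}))$ is non-positive and not identically zero, although its integral vanishes. So $y_{1}>0$, and similarly $y_{2}<\infty$. Let $\ell$ be the affine function which agrees with $\omega$ at $\zeta(y_{1})$ and $\zeta(y_{2})$. Then $u\cdot(\omega-\ell)(\zeta)$ is non-positive everywhere and negative on $(y_{1},y_{2})$, while $\int u\,\ell(\zeta)\,\dd\mu=0$.
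\end{proof}

\begin{lem}
\label{lem:concave}Let $f$ be differentiable on $[0,\infty)$ with $f(0)=0$, and let $f'$ be positive and strictly decreasing. Then $yf(y)$ is a strictly increasing and strictly concave function of $y^{2}$.
\end{lem}

\begin{proof}
Its derivative with respect to $y^{2}$ is $(f(y)/y+f'(y))/2$, which is positive and strictly decreasing.
\end{proof}

\begin{lem}
\label{lem:majority}Let $Q(h)\coloneqq\IE_{0,N}\sinh(h|S|)/\cosh^{N}h$, and let $\varepsilon\in\{0,1\}$ have the parity of $N$. Then $Q'=\gamma_{N}\cosh^{-N-\varepsilon}$ for some constant $\gamma_{N}>0$.
\end{lem}

\begin{proof}
We use the convention $\sgn0=0$. By symmetry, $\IE_{0,N}\sinh(h|S|)=\IE_{0,N}\sgn(S)e^{hS}$. So $Q(h)$ is the expectation of $\sgn S$ for independent votes with mean $x=\tanh h$. Let $S^{*}$ be the sum of $N-1$ of these votes. Differentiating with respect to the mean of each vote in turn gives
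\[
\frac{\dd Q}{\dd x}=\frac{N}{2}\,\IE\big(\sgn(S^{*}+1)-\sgn(S^{*}-1)\big).
\]
For odd $N$, this is $N\,\IP\{S^{*}=0\}$, a positive multiple of $(1-x^{2})^{(N-1)/2}$. For even $N$, it is $\frac{N}{2}\,\IP\{|S^{*}|=1\}$, a positive multiple of $(1-x^{2})^{(N-2)/2}$. Finally, $\dd x/\dd h=1-x^{2}=\cosh^{-2}h$.
\end{proof}

\end{document}
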